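# A Short Proof that Konno's Algorithm Solves Bilinear Knapsack Problems

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper gives a short proof that the cutting plane algorithm of Konno [6] finds, in finitely many steps, an optimal solution of the 0-1 bilinear knapsack problem

$$
(BK)\quad\begin{cases}
\text{maximize} & \phi(x,y)=\sum_{i=1}^m c_ix_i+\sum_{j=1}^n d_jy_j+\sum_{i=1}^m\sum_{j=1}^n c_{ij}x_iy_j\\[2pt]
\text{subject to} & \sum_{i=1}^m a_ix_i\le a_0,\quad x\in\{0,1\}^m,\\[2pt]
& \sum_{j=1}^n b_jy_j\le b_0,\quad y\in\{0,1\}^n.
\end{cases}
$$

As in [6], the weights are positive integers, the objective coefficients are integers of either sign, and the problem is assumed feasible. The result is Theorem 9 of that paper.

The algorithm alternates between a local search and a cut whose coefficients are reciprocals of step lengths along edges. Such cuts go back to Tuy [10] and Balas [1]. Their strengthening by negative edge extensions is due to Owen [7] and Glover [4]. For continuous bilinear programs, see Konno [5] and Sherali and Shetty [8].

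The difficulty is to show that a cut discards no improving solution. In [6] this is done by resolving the discarded polyhedron into extreme points and two families of extreme directions, and estimating the objective on each. The shortest other route known to me uses the disjunctive cut principle [2, 9], or its formulation by sublinear functions [3, Section 3]. There one writes an inequality for every $y$, takes the coefficientwise maximum, and identifies the maxima with the coefficients used by the algorithm.

The proof below needs only one $y$, the second half of an optimal solution. For fixed $y$, improving on the incumbent is a single linear inequality, and the definitions of the step lengths say directly that the cut weakens this inequality. No extreme points, convex value functions or formulas for the step lengths are required. The step of raising coefficients in an inequality with nonnegative variables is the idea behind the disjunctive principle, and is not new. What is offered here is a shorter argument, not a new cut.

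Section 2 recalls the local search and proves the one property of it that we use. Section 3 treats the cut and proves the main theorem. No outside result is invoked.

## 2. Procedures for the Local Search

Let $X_0$ and $Y_0$ be the sets of feasible $x$ and $y$, and let $X\subset X_0$ consist of the points not yet cut off. The *incumbent* is the best feasible pair recorded so far. Its value is denoted by $\phi^*$, with $\phi^*=-\infty$ until a pair is recorded. We write ${}^ix$ for the vector obtained from $x$ by replacing $x_i$ with $1-x_i$.

The following two procedures are those of [6]. Ties may be broken arbitrarily.

**Procedure AMC$(X,Y_0;y^0)$**

Step 0. Put $k=1$ and $v_0=-\infty$.

Step 1. Choose $x^k$ maximizing $\phi(\cdot,y^{k-1})$ on $X$, and then $y^k$ maximizing $\phi(x^k,\cdot)$ on $Y_0$. Put $v_k=\phi(x^k,y^k)$.

Step 2. If $v_k>v_{k-1}$, increase $k$ by one and return to Step 1.

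Step 3. Output $(\hat x,\hat y)=(x^k,y^k)$, and make this pair the incumbent if $v_k>\phi^*$.

**Procedure SGO$(X,Y_0)$**

Step 0. Pick any $y^0\in Y_0$.

Step 1. Obtain $(\hat x,\hat y)$ from AMC$(X,Y_0;y^0)$.

Step 2. If $\phi({}^i\hat x,y)>\phi(\hat x,\hat y)$ for some ${}^i\hat x\in X$ and $y\in Y_0$, put $y^0=y$ and return to Step 1. Otherwise output $(\hat x,\hat y)$.

**Theorem 1.** If $X\ne\emptyset$, then SGO$(X,Y_0)$ stops, and its output satisfies $\hat x\in X$ and

$$\phi(\hat x,y)\le\phi^*,\qquad \forall y\in Y_0. \tag{2.1}$$

Proof: In AMC we have $v_k\ge\max_{x\in X}\phi(x,y^{k-1})\ge v_{k-1}$, and the loop continues only after a strict increase. Since $X\times Y_0$ is finite, AMC stops, with a value at least $\max_{x\in X}\phi(x,y^0)$. Each restart in SGO therefore yields a strictly better pair, so SGO stops too. Finally, $\phi(\hat x,y)\le\phi(\hat x,\hat y)\le\phi^*$ by Steps 1 and 3 of AMC. ||

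## 3. Cutting Planes and Finite Convergence

Let $\hat x$ be produced by SGO, and put $T=\phi^*+1$ and $u^i={}^i\hat x-\hat x$. Every 0-1 vector $x$ can be written as

$$x=\hat x+\sum_{i=1}^m z_iu^i,\qquad z_i=|x_i-\hat x_i|\ge0.$$

We use the conventions $1/\infty=0$ and $1/0=\infty$. Define the step lengths

$$\lambda_i=\sup\{\lambda\ge0\mid \phi(\hat x+\lambda u^i,y)\le T\ \text{ for all } y\in Y_0\}, \tag{3.1}$$

$$\mu_i=\sup\{\mu\ge0\mid \phi(\hat x-\mu u^i,y)\le T\ \text{ for some } y\in Y_0\}. \tag{3.2}$$

Both are positive, by (2.1) and the finiteness of $Y_0$. Take any real numbers $p_i$ with

$$p_i\ge\begin{cases}1/\lambda_i, & \text{if }\lambda_i<\infty,\\ -1/\mu_i, & \text{if }\lambda_i=\infty,\end{cases} \tag{3.3}$$

and form the cut

$$\sum_{i=1}^m p_iz_i\ge1. \tag{3.4}$$

Konno's cut is the case of equality in (3.3). (Appendix A-1 compares these definitions with his.)

**Theorem 2.** If $x\in X_0$ violates (3.4), then $\phi(x,y)<T$ for every $y\in Y_0$.

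Proof: Fix $y$, and let $\delta=T-\phi(\hat x,y)$, which is positive by (2.1). Since $\phi(\cdot,y)$ is affine, there are numbers $q_i$ such that

$$\phi\Big(\hat x+\sum_{i=1}^m z_iu^i,\;y\Big)-T=\delta\Big(\sum_{i=1}^m q_iz_i-1\Big),\qquad\forall z\in R^m. \tag{3.5}$$

In particular, $\phi(\hat x+tu^i,y)\le T$ if and only if $tq_i\le1$.

Every $\lambda$ admitted in (3.1) thus satisfies $\lambda q_i\le1$, so $q_i\le1/\lambda_i$. If $\lambda_i=\infty$, this says $q_i\le0$. In that case our $y$ shows that every $\mu\ge0$ with $\mu|q_i|\le1$ is admitted in (3.2). Hence $\mu_i\ge1/|q_i|$, that is, $q_i\le-1/\mu_i$.

In both cases $q_i\le p_i$. The coordinates $z\ge0$ of $x$ therefore satisfy $\sum q_iz_i\le\sum p_iz_i<1$, and (3.5) gives $\phi(x,y)<T$. ||

We can now state the algorithm of [6] and the main theorem.

**Cutting Plane Algorithm CBK$(X_0,Y_0)$**

Step 0. Start with $X=X_0$.

Step 1. Obtain $\hat x$ from SGO$(X,Y_0)$.

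Step 2. Form the cut (3.4) at $\hat x$, and delete from $X$ every point that violates it.

Step 3. If $X$ is empty, output the incumbent. Otherwise return to Step 1.

**Theorem 3.** Let (BK) be feasible, with integer objective coefficients. Then CBK$(X_0,Y_0)$ stops after finitely many steps, and its output is an optimal solution of (BK).

Proof: Each pass is finite by Theorem 1, and deletes the point $\hat x\in X$, for which $z=0$. So $X$ becomes empty after at most $|X_0|$ passes.

Let $(x^\circ,y^\circ)$ be optimal, and consider the pass that deletes $x^\circ$. Theorem 2 gives $\phi(x^\circ,y^\circ)<\phi^*+1$. Both values are integers, so $\phi(x^\circ,y^\circ)\le\phi^*$. The incumbent is therefore optimal at that moment, and it remains so. ||

Three remarks conclude the section. First, the neighbourhood test in SGO plays no part in Theorem 2, which requires only (2.1). Second, (3.3) allows $p_i$ to be the reciprocal of any positive underestimate of $\lambda_i$, so the approximate cuts considered in the appendix of [6] need no separate proof. Third, the knapsack constraints were never used. The proof holds for any nonempty $X_0\subset\{0,1\}^m$, any finite nonempty $Y_0$, and any $\phi$ that is affine in $x$ and integer valued on $X_0\times Y_0$.

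## Appendix

### A-1. Comparison with the Original Definitions

In [6, (3.6) and (3.9)], the bound $T$ is imposed on the whole segment from $\hat x$ to $\hat x+\lambda u^i$. This gives the same $\lambda_i$ as (3.1), because $\phi(\cdot,y)$ is affine and is below $T$ at $\hat x$.

In [6, (3.14) and (3.15)], the negative extension is defined through a minimum over a segment containing $\hat x$. Read literally, this makes every negative extension infinite. The proof of Theorem 8 in [6] instead uses the minimum at the far end of the segment, which is (3.2). Theorem 3 covers both readings, since the literal one amounts to choosing $p_i=0$ in (3.3) whenever $\lambda_i=\infty$.

### A-2. The Boundary of a Cut

The estimates in [6] give $\phi\le T$ on the closed region $\sum p_iz_i\le1$, $z\ge 0$. Theorem 2 gives the strict inequality needed on the discarded points. The following example shows that the distinction matters. Let

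$$\phi(x,y)=y(x_1+x_2-1)-x_3,\qquad X_0=\{0,1\}^3,\quad Y_0=\{0,1\}.$$

SGO may stop at $\hat x=0$, $\hat y=0$ with $\phi^*=0$. Then $\lambda_1=\lambda_2=2$, $\lambda_3=\infty$ and $\mu_3=2$, so Konno's cut is $x_1+x_2-x_3\ge2$. The optimal solution $x=(1,1,0)$, $y=1$ has value $T=1$ and lies on its boundary.

Here $\sum1/\lambda_i=1$ although the incumbent is not optimal. The optimality test of [6, Theorem 6] should therefore read $\sum1/\lambda_i<1$. In that form it follows from Theorem 2 with $p_i=1/\lambda_i$, since every 0-1 point then violates the cut. The algorithm does not use this test.

## References

1. Balas, E., "Intersection Cuts: A New Type of Cutting Planes for Integer Programming", *Operations Research 19* (1971), pp. 19-39.
2. Balas, E., "Disjunctive Programming", *Annals of Discrete Mathematics 5* (1979), pp. 3-51.
3. Basu, A., G. Cornuéjols and G. Zambelli, "Convex Sets and Minimal Sublinear Functions" (2010), arXiv:1701.06550.
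4. Glover, F., "Polyhedral Convexity Cuts and Negative Edge Extensions", *Zeitschrift für Operations Research 18* (1974), pp. 181-186.
5. Konno, H., "A Cutting Plane Algorithm for Solving Bilinear Programs", *Mathematical Programming 11* (1976), pp. 14-27.
6. Konno, H., "An Algorithm for Solving Bilinear Knapsack Problems", EIS-TR-79-29, Institute of Information Sciences and Electronics, University of Tsukuba (1979).
7. Owen, G., "Cutting Planes for Programs with Disjunctive Constraints", *J. of Optimization Theory and Applications 11* (1973), pp. 49-55.
8. Sherali, H. D. and C. M. Shetty, "A Finitely Convergent Algorithm for Bilinear Programming Problems Using Polar Cuts and Disjunctive Face Cuts", *Mathematical Programming 19* (1980), pp. 14-31.
9. Sherali, H. D. and C. M. Shetty, *Optimization with Disjunctive Constraints*, Springer, 1980.
10. Tuy, H., "Concave Programming under Linear Constraints", *Soviet Mathematics Doklady 5* (1964), pp. 1437-1440.

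---

**Key words:** bilinear knapsack problem, cutting plane, negative edge extension, finite convergence

**Abstract.** We give a short, self-contained proof that Konno's cutting plane algorithm solves every feasible 0-1 bilinear knapsack problem with integer data in finitely many steps. Once $y$ is fixed, each cut is a coefficientwise weakening of the linear inequality that expresses improvement on the incumbent. This is a single-inequality form of the disjunctive cut argument. Applied to one optimal pair, it shows that the pair cannot be discarded before the incumbent is optimal. Negative edge extensions and conservative approximations of the cut coefficients are covered by the same proof.
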